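# How Far Must a Diagonal Preconditioner Look?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobi preconditioning scales each coordinate of a $d\times d$ positive definite matrix using a single entry. The optimal diagonal scaling, whose condition number we call $\kappa^\star$, solves a semidefinite program involving every entry. We determine what can be achieved in between, when each weight may depend on the entries within distance $r$ in the sparsity graph.

First, we find the exact worst case of Jacobi preconditioning. It is $\kappa^\star\frac{1+t\kappa^\star}{t+\kappa^\star}$, where $t+1$ is the Lovász number of the complement of the sparsity graph. This formula implies the Forsythe–Straus theorem, van der Sluis's bound, and the $(\kappa^\star)^2$ bound of Jambulapati, Li, Musco, Sidford and Tian. Second, we give a rule of radius $r$ with condition number $\kappa^\star+O((\kappa^\star)^2\log^2 d/r^2)$. Third, we prove that once $d$ is polynomially large, the better of these two rules is optimal up to a constant factor at every radius. In particular, a $(1+\epsilon)$-optimal scaling needs radius $\Theta(\sqrt{\kappa^\star/\epsilon}\,\log d)$. Below radius $c\sqrt{\kappa^\star/t}\,\log d$, even the leading constant in Jacobi's guarantee cannot be improved.

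Finally, we show that row reweighting of tall matrices can also be done locally, but has no analog of the Jacobi guarantee.

## 1 Introduction

Let $Kx=b$ be a linear system with $K\in\mathbb R^{d\times d}$ positive definite. With a positive diagonal preconditioner $D$, the standard bounds for iterative solvers depend on

$$\kappa(K;D):=\kappa\big(D^{-1/2}KD^{-1/2}\big),$$

the ratio of the extreme eigenvalues of the scaled matrix. We write $\kappa^\star(K)$ for its minimum over $D$, and $\kappa_J(K)$ for its value at the Jacobi preconditioner $D_{ii}=K_{ii}$.

Jambulapati, Li, Musco, Sidford and Tian [JLM+20] studied both choices. They proved that $\kappa_J\le(\kappa^\star)^2$ in every dimension, and they gave a fast semidefinite programming algorithm that comes within a constant factor of $\kappa^\star$. The first method looks at one entry per coordinate, and the second couples all coordinates. It is natural to hope for a compromise in which each coordinate inspects a few layers of neighbors and recovers part of the gap. We ask how much of the gap can be recovered at each distance.

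### 1.1 Problem statement

The *sparsity graph* $G_K$ has vertex set $[d]$ and an edge $ij$ whenever $i\ne j$ and $K_{ij}\neq0$. Let $\mathcal B(i,r)$ be the ball of radius $r$ around $i$, and let $K[C]$ be the principal submatrix on a set $C$.

**Definition 1 (Local rule).** The *view* of $i$ is the set $\mathcal B(i,r)$ together with $K[\mathcal B(i,r)]$. An *$r$-local rule* outputs a positive diagonal $D$ in which $D_{ii}$ is a function of $d$, $i$ and the view of $i$. A randomized rule may also use a random seed shared by all coordinates.

Up to one round, this is the LOCAL model of distributed computing [Lin92]. Jacobi is $0$-local. Other examples are a fixed number of simultaneous equilibration sweeps, and weights computed from the diagonals of low powers of $K$. The model allows unlimited computation within a view, but no global operations such as inner products.

We write $G_K\to G$ if $G_K$ has a homomorphism to $G$. When $G$ is the complete graph on $k$ vertices, this says that the sparsity pattern is $k$-colorable.

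**Definition 2 (Best local ratio).** Let $G$ be a graph with at least one edge, and let $\kappa>1$. Let $\mathcal K(G,\kappa,d)$ be the set of $d\times d$ positive definite $K$ with $G_K\to G$ and $\kappa^\star(K)\le\kappa$. Define

$$\mathrm{Ratio}_r(G,\kappa,d):=\frac1\kappa\ \inf_{r\text{-local rules}}\ \sup_{K\in\mathcal K(G,\kappa,d)}\kappa(K;D).$$

The infimum is over deterministic rules. Our lower bound on it also holds for randomized ones.

### 1.2 Our contributions

We start at radius zero. Besides the quadratic bound, [JLM+20] proves $\kappa_J\le\min\big(m,\sqrt{\mathrm{nnz}(K)}\big)\,\kappa^\star$, where $m$ is the largest number of nonzeros in a row. The factor $m$ is due to van der Sluis [vdS69]. Both terms in this minimum are standard upper bounds on the chromatic number $\chi(G_K)$. This suggests that a coloring parameter governs the loss. The right parameter is $\bar\vartheta(G)$, the Lovász number of the complement of $G$. Define

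$$\rho(t,\kappa):=\frac{1+t\kappa}{t+\kappa}.$$

For $t,\kappa\ge1$, this is nondecreasing in each argument and lies between $\frac12\min(t,\kappa)$ and $\min(t,\kappa)$.

**Theorem 1 (informal, see Propositions 1–3).** *If $G_K\to G$ and $t=\bar\vartheta(G)-1$, then*

$$\kappa_J(K)\le\rho\big(t,\kappa^\star(K)\big)\cdot\kappa^\star(K).$$

*Equality is attained for every $G$ and every value of $\kappa^\star$. If $G_K$ must be a subgraph of $G$, the supremum of $\kappa_J/\kappa^\star$ lies between $\bar\vartheta(G)-2\sqrt{\bar\vartheta(G)}$ and $\bar\vartheta(G)-1$.*

Bipartite graphs have $t=1$, which gives the theorem of Forsythe and Straus [FS55] that Jacobi is optimal on them. The inequality $\rho\le\kappa^\star$ gives the quadratic bound. The inequality $\rho\le t\le\chi(G)-1$ improves both sparsity bounds, sometimes by an unbounded factor:

| Pattern | $\min(m,\sqrt{\mathrm{nnz}})$ | Supremum of $\kappa_J/\kappa^\star$ |
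|---|---|---|
| Planar | unbounded | $3$ |
| Treewidth at most $w$ | unbounded | $w$ |
| 27-point stencil | $27$ | $7$ |
| Random, density $1/2$ | $\Theta(d)$ | $\Theta(\sqrt d)$ |

In the first three rows, the upper bound is $\chi-1$ and two disjoint cliques show that it is sharp. The last row uses [Juh82] and holds with high probability.

Our main result covers all radii.

**Theorem 2 (see Theorems 4 and 5).** *Let $\epsilon\in(0,\frac12]$ and $d\ge(20|G|\kappa/\epsilon)^{12}$, where $|G|$ is the number of vertices of $G$. For every $r\geq1$, with absolute implied constants,*

$$\mathrm{Ratio}_r(G,\kappa,d)=\Theta\left(\min\left\{\bar\vartheta(G),\ \kappa,\ 1+\frac{\kappa\log^2d}{r^2}\right\}\right).$$

*Moreover, with $t=\bar\vartheta(G)-1$:*

1. *If $t>1$ and $r\le\frac{\ln d}{400}\sqrt{\frac{\kappa+1}{t-1}}$, then $(1-\epsilon)\rho(t,\kappa)\le\mathrm{Ratio}_r\le\rho(t,\kappa)$.*
2. *If $G$ contains a triangle, $\kappa\ge2$ and $\epsilon\le\frac1{16}$, then the least $r$ with $\mathrm{Ratio}_r\le1+\epsilon$ is $\Theta(\sqrt{\kappa/\epsilon}\,\log d)$.*

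For example, take 3-colorable patterns and large $\kappa$. Jacobi loses a factor approaching $2$, and so does every rule of radius up to $c\sqrt\kappa\log d$. A radius larger by a constant factor reduces the loss to $1.01$.

With no restriction on the pattern, the best guaranteed condition number is $\Theta(\min\{\kappa^2,\ \kappa+\kappa^2\log^2d/r^2\})$. This follows by taking $G$ complete on $\lceil\kappa\rceil+1$ vertices, since the corresponding upper bounds do not depend on $G$.

The problem above is called *outer scaling* in [JLM+20]. That paper also introduced *inner scaling*, which asks for a diagonal $W\succeq0$ minimizing $\kappa(A^\top WA)$ for a tall full-rank $A\in\mathbb R^{n\times d}$. Call the optimum $\kappa_i^\star(A)$. Its successor [JLM+23] remarks that it is unclear how to extend Jacobi's heuristic to this problem. We show that no extension of bounded radius has a dimension-free guarantee.

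**Theorem 3 (informal, see Theorems 6 and 7).** *Radius $O(\epsilon^{-2}\sqrt{\kappa_i^\star}\log n)$ suffices for a $(1+\epsilon)$-optimal inner scaling. Every deterministic rule of radius $r$ has condition number $\Omega(n^{1/(9r)})$ on some arbitrarily large matrices with $\kappa_i^\star\le3$.*

### 1.3 Our techniques

**Radius zero.** On a bipartite graph, changing the signs of one side negates every off-diagonal entry. This gives a classical proof of the Forsythe–Straus theorem (see [Els84]). On a general graph we take the entrywise product with a vector coloring, as in Hoffman-type bounds on the chromatic number [Lov79, Bil06]. This multiplies the off-diagonal entries by $-1/t$. The dual description of the Lovász number supplies the matching examples.

**Upper bound.** We partition the graph randomly, scale each cluster optimally, and average the answers. This outline is used for packing and covering linear programs in [KMW06]. Here the constraints are spectral, and the entries between clusters can be much larger than the smallest eigenvalue. We therefore taper each cluster with a sine profile and use an exact discrete form of the IMS localization formula [Sim83]. The error is quadratic in the slope of the profile and does not depend on vertex degrees.

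**Lower bound.** We take many signed copies of a graph of large girth. One copy has a small eigenvalue and the others do not, but their views have the same distribution. A coupling across the copies creates a large eigenvalue. The optimal scaling treats the exceptional copy differently from the rest, and a local rule cannot identify that copy. Indistinguishability from large girth goes back to [Lin92], and the signings come from [MSS15].

### 1.4 Related work

The closest results are the bounds of [FS55, vdS69, JLM+20] above. Demmel [Dem23] extends van der Sluis's bound to block scalings. Global algorithms for optimal or near-optimal scaling appear in [JLM+20, JLM+23, QGH+22, GQUY24], and other measures of conditioning are optimized in [GJS+25, DET25]. Our upper bounds concern the information a scaling needs. We do not claim a faster sequential algorithm.

Local algorithms have been studied for positive linear programs [KMW06] and for a semidefinite relaxation of bisection on random graphs [FM17]. To our knowledge, neither the locality of optimal scaling nor its connection to the Lovász number has been studied before.

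## 2 Preliminaries

**Matrices.** We use $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the Loewner order, and $\circ$ for the entrywise product. We have $\kappa^\star(K)\le\kappa$ exactly when $D\preceq K\preceq\kappa D$ for some diagonal $D$. Hence $\kappa^\star$ does not increase on passing to a principal submatrix, and its value on a direct sum is the maximum over the summands.

**Graphs.** A *signing* assigns $\pm1$ to each edge. The *normalized adjacency matrix* of a signing $s$ has entry $s_{vw}/\sqrt{\deg v\deg w}$ on each edge $vw$. A symmetric matrix is *supported on $G$* if its nonzero entries all lie on edges of $G$. In particular, its diagonal is zero.

**Technical facts.** We use three published results.

**Fact 1 ([Lov79, Theorem 6] and [KMS98, Section 8]).** *Let $G$ have an edge and let $t=\bar\vartheta(G)-1$.*

1. *There is a matrix $\Gamma\succeq0$ with unit diagonal and $\Gamma_{ab}=-1/t$ on every edge $ab$.*
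2. *The maximum of $\lambda_{\max}(M)/|\lambda_{\min}(M)|$ over nonzero $M$ supported on $G$ equals $t$.*
3. *$\bar\vartheta(G)$ lies between the clique number and the chromatic number. In particular $t\ge1$.*

**Fact 2 ([ES63]).** *For integers $q,g\ge3$, there is a $q$-regular bipartite graph of girth at least $g$ with at most $q^g$ vertices.*

Erdős and Sachs give a $q$-regular graph of this girth on at most $4\sum_{i=1}^{g-2}(q-1)^i\le4q^{g-2}$ vertices. Its bipartite double cover gives Fact 2.

**Fact 3 ([MSS15]).** *Every $q$-regular bipartite graph with $q\geq 3$ has a signing whose signed adjacency matrix has norm at most $2\sqrt{q-1}$.*

## 3 Jacobi scaling and the Lovász number

In this section and Section 5, $G$ is a graph with at least one edge and $t=\bar\vartheta(G)-1$.

**Proposition 1.** *If $K\succ0$, $G_K\to G$ and $\kappa=\kappa^\star(K)$, then $\kappa_J(K)\le\rho(t,\kappa)\,\kappa$.*

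*Proof.* Choose a diagonal $D$ with $D\preceq K\preceq\kappa D$. Pull back the matrix of Fact 1(1) along the homomorphism. This gives a $d\times d$ matrix $\Gamma\succeq0$ with unit diagonal and entries $-1/t$ on the edges of $G_K$.

Let $K'=\Gamma\circ K$. The Schur product theorem gives $D\preceq K'\preceq\kappa D$, so $K/\kappa\preceq K'\preceq\kappa K$. If $\Delta$ is the diagonal part of $K$, then $K+tK'=(1+t)\Delta$. Therefore

$$(1+t/\kappa)\,K\preceq(1+t)\,\Delta\preceq(1+t\kappa)\,K,$$

and $\kappa_J(K)\le\frac{1+t\kappa}{1+t/\kappa}=\rho(t,\kappa)\kappa$. ∎

All our hard instances for outer scaling come from one construction. By Fact 1(2), there is a matrix $M$ supported on $G$ with $\lambda_{\max}(M)=1$ and $\lambda_{\min}(M)=-1/t$. Fix a unit vector $u$ with $Mu=u$. For a symmetric matrix $X$, define

$$\mathrm{Lift}(X):=I+M\otimes(X-I).$$

Given $\kappa\geq1$, write $\rho=\rho(t,\kappa)$ and

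$$\alpha:=\frac{1+t}{1+t\kappa},\qquad\text{so that}\qquad\rho\alpha=\frac{1+t}{t+\kappa}.$$

**Lemma 1.** *$\mathrm{Lift}(X)$ has unit diagonal, and its sparsity graph has a homomorphism to $G$. Lifting preserves direct sums, up to reordering coordinates. Moreover:*

1. *$(u\otimes f)^\top\mathrm{Lift}(X)(u\otimes f)=f^\top Xf$ for every vector $f$.*
2. *$\|\mathrm{Lift}(X)-\mathrm{Lift}(X')\|=\|X-X'\|$.*
3. *If $1\le\gamma\le\rho$ and the spectrum of $X$ lies in $[\gamma\alpha,\kappa\gamma\alpha]$, then so does the spectrum of $\mathrm{Lift}(X)$.*

*Proof.* The homomorphism is projection onto the first tensor index. Everything except (3) follows directly from $M_{aa}=0$, $Mu=u$ and $\|M\|=1$.

Each eigenvalue of $\mathrm{Lift}(X)$ is $1+\mu(\lambda-1)$, where $\mu\in[-1/t,1]$ and $\lambda$ is an eigenvalue of $X$. So it lies between $\lambda$ and $(1+t-\lambda)/t$. The condition $1\le\gamma\le\rho$ says that

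$$\gamma\alpha(t+\kappa)\le1+t\le\gamma\alpha(1+t\kappa).$$

For $\lambda\in[\gamma\alpha,\kappa\gamma\alpha]$, this gives $t\gamma\alpha\le1+t-\lambda\le t\kappa\gamma\alpha$, which proves (3). ∎

**Proposition 2.** *For every $\kappa\ge1$, there is a matrix $K$ with $\kappa^\star(K)=\kappa$ and $\kappa_J(K)=\rho(t,\kappa)\kappa$ whose sparsity graph is contained in two disjoint copies of $G$.*

*Proof.* Lift two $1\times1$ matrices and set $K=\mathrm{Lift}(\alpha)\oplus\mathrm{Lift}(\kappa\rho\alpha)$. Lemma 1(3), with $\gamma=1$ and $\gamma=\rho$, gives $\kappa^\star(K)\le\kappa$. The matrix $K$ has unit diagonal and has Rayleigh quotients $\alpha$ and $\kappa\rho\alpha$, so $\kappa_J(K)\ge\rho\kappa$. Since $x\mapsto x\rho(t,x)$ is strictly increasing, Proposition 1 forces equality in both bounds. ∎

Two blocks with conflicting scales were also used in [JLM+20] to show that the exponent $2$ is sharp. Both blocks can be placed in a single copy of $G$ at a lower-order cost.

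**Proposition 3.** *Let $\vartheta=\bar\vartheta(G)$. The supremum of $\kappa_J(K)/\kappa^\star(K)$ over $K\succ0$ with $G_K\subseteq G$ lies in $[\vartheta-2\sqrt\vartheta,\ \vartheta-1]$.*

*Proof.* The upper bound follows from Proposition 1. For the lower bound, we may assume $\vartheta>4$.

By Fact 1(2), $\bar\vartheta(G)$ is the largest possible eigenvalue of a positive semidefinite matrix with unit diagonal and sparsity graph contained in $G$. This also holds for edgeless graphs, where the value is $1$. The largest eigenvalue of a positive semidefinite $2\times2$ block matrix is at most the sum of those of its diagonal blocks. Hence $\bar\vartheta$ is subadditive over vertex partitions.

Add vertices to a set $V_2$ one at a time until $\vartheta_2:=\bar\vartheta(G[V_2])\ge\sqrt\vartheta$. Then $\vartheta_2<\sqrt\vartheta+1$. The remaining vertices induce a graph with $\vartheta_1\ge\vartheta-\vartheta_2>1$. Using subscripts for the two induced graphs, let

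$$K=\mathrm{Lift}_1(\kappa\rho_1\alpha_1)\oplus\mathrm{Lift}_2(\alpha_2).$$

As before, $\kappa^\star(K)\le\kappa$ and $\kappa_J(K)\ge\kappa\rho_1\alpha_1/\alpha_2$. As $\kappa\to\infty$,

$$\frac{\rho_1\alpha_1}{\alpha_2}\to\vartheta_1\Big(1-\frac1{\vartheta_2}\Big)\ge\vartheta+1-\vartheta_2-\frac{\vartheta}{\vartheta_2}\ge\vartheta-2\sqrt\vartheta.\qquad∎$$

## 4 Near-optimal outer scalings from local information

In this section we construct the local rule. Section 4.1 describes the partition it uses, Section 4.2 bounds the error from cutting $K$ along that partition, and Section 4.3 sets the parameters.

### 4.1 A random partition

We use the partition of [CKR05]. Appendix A proves the following properties for completeness.

**Lemma 2.** *Let $1\le\ell\le R$ be integers. Suppose that every ball of radius $3R$ in a graph has at most $\nu$ vertices. There is a random partition of the vertices in which the cluster $C(i)$ of each vertex $i$ satisfies:*

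1. *$C(i)\subseteq\mathcal B(i,2R)$, and the law of $C(i)$ is determined by the subgraph induced on $\mathcal B(i,3R)$.*
2. *$\Pr[\mathcal B(i,\ell)\not\subseteq C(i)]\le2\ell\ln(e\nu)/R$.*

Define the *depth* $h_i$ as the largest integer $k\in[0,\ell]$ with $\mathcal B(i,k)\subseteq C(i)$. Both ends of an edge between clusters have depth zero. Every edge $ij$ satisfies $|h_i-h_j|\le1$, because $\mathcal B(j,k-1)\subseteq\mathcal B(i,k)$.

> **Algorithm 1: $\mathsf{LocalScale}(K,\ell,R)$**
>
> 1. Consider the random partition of $G_K$ from Lemma 2.
> 2. For each cluster $C$, choose a diagonal $D^C$ with $D^C\preceq K[C]\preceq\kappa^\star(K[C])\,D^C$, by a fixed convention depending only on $K[C]$. Let $\widehat D=\bigoplus_CD^C$.
> 3. Let $\phi_i=\sin\frac{\pi h_i}{2\ell}$.
> 4. Output $D_{ii}=\mathbb E[\phi_i^2\widehat D_{ii}]\,/\,\mathbb E[\phi_i^2]$.

The expectations are finite sums, so the rule is deterministic. By Lemma 2(1), it is $3R$-local.

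### 4.2 Bounding the localization error

**Lemma 3.** *Suppose that $\ell\ge2$, that $\Pr[h_i=\ell]\ge\frac12$ for every $i$, and that every possible cluster satisfies $\kappa^\star(K[C])\le\kappa_0$. Write $\kappa^\star=\kappa^\star(K)$. Then the output of Algorithm 1 satisfies*

$$\kappa(K;D)\le\kappa_0+\frac2{\ell^2}\,(\kappa_0\kappa^\star-1).$$

*Proof.* Let $\Phi$, $\Psi$ and $S$ be diagonal, with entries $\phi_i$, $\psi_i:=\cos\frac{\pi h_i}{2\ell}$ and $(-1)^{h_i}$. Put $\eta=1-\cos\frac{\pi}{2\ell}$.

The $(i,j)$ entry of $\Phi K\Phi+\Psi K\Psi$ is $K_{ij}\cos\frac{\pi(h_i-h_j)}{2\ell}$. Since $|h_i-h_j|\le1$ whenever $K_{ij}\ne0$, we have the identity

$$K-\Psi K\Psi=\Phi K\Phi+\frac\eta2\,(K-SKS).\tag{1}$$

The matrix $\Phi K\Phi$ has no entries between different clusters. Therefore

$$\Phi^2\widehat D\preceq\Phi K\Phi\preceq\kappa_0\,\Phi^2\widehat D.\tag{2}$$

The linear map $\mathcal T(Z)=\mathbb E[\Psi Z\Psi]$ preserves the Loewner order. It multiplies the $(i,j)$ entry by $\mathbb E[\psi_i\psi_j]\in[0,\frac12]$. Hence $\mathcal S=(\mathrm{id}-\mathcal T)^{-1}=\sum_{k\ge0}\mathcal T^k$ exists and also preserves the Loewner order. On a diagonal matrix, $\mathcal S$ divides the $i$th entry by $\mathbb E[\phi_i^2]\ge\frac12$. In particular, $D=\mathcal S(\mathbb E[\Phi^2\widehat D])$.

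Take expectations in (1) and (2), and apply $\mathcal S$. With $\widetilde K=\mathcal S(\mathbb E[\Phi K\Phi])$, we obtain

$$K=\widetilde K+E,\qquad D\preceq\widetilde K\preceq\kappa_0D,\qquad E=\frac\eta2\,\mathcal S\big(\mathbb E[K-SKS]\big).$$

Let $U$ be any fixed positive diagonal matrix. If $aU\preceq K\preceq bU$, then $SKS$ obeys the same bounds, so $\pm(K-SKS)\preceq(b-a)U$. Since $\mathcal S(U)\preceq2U$,

$$aU\preceq K\preceq bU\quad\Longrightarrow\quad\pm E\preceq\eta\,(b-a)\,U.\tag{3}$$

We apply (3) twice. First take an optimal $U$, with $U\preceq K\preceq\kappa^\star U$. Then

$$D\preceq K-E\preceq K+\eta(\kappa^\star-1)U\preceq\big(1+\eta(\kappa^\star-1)\big)K.$$

Now let $a$ and $b$ be the smallest and largest eigenvalues of $D^{-1/2}KD^{-1/2}$. The last display says $1/a\le1+\eta(\kappa^\star-1)$. Applying (3) with $U=D$ gives $b\le\kappa_0+\eta(b-a)$. Dividing by $a$,

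$$\frac ba\le\kappa_0\big(1+\eta(\kappa^\star-1)\big)+\eta\Big(\frac ba-1\Big),\qquad\text{so}\qquad\frac ba\le\kappa_0+\frac{\eta}{1-\eta}(\kappa_0\kappa^\star-1).$$

Finally, $\eta\le\pi^2/(8\ell^2)$ and $1-\eta\ge1/\sqrt2$, so $\eta/(1-\eta)\le2/\ell^2$. ∎

### 4.3 Choosing the parameters

**Theorem 4.** *Let $r,\nu\ge1$ be integers and let $\delta=(34\ln(e\nu)/r)^2$. There is a deterministic $r$-local rule such that, for every $K\succ0$ whose balls of radius $r$ have at most $\nu$ vertices,*

$$\kappa(K;D)\le\kappa^\star(K)+\delta\big(\kappa^\star(K)^2-1\big).$$

*For such $K$, the quantity $\kappa_r:=\max_i\kappa^\star(K[\mathcal B(i,r)])$ satisfies $0\le\frac1{\kappa_r}-\frac1{\kappa^\star(K)}\le\delta$.*

*Proof.* We always have $1\le\kappa_r\le\kappa^\star$. If $\delta\ge1$, the second claim is trivial, and Jacobi satisfies the first because $\kappa_J\le(\kappa^\star)^2$.

Otherwise $r>34\ln(e\nu)$. Run Algorithm 1 with $R=\lfloor r/3\rfloor\ge r/4$ and $\ell=\lfloor R/(4\ln(e\nu))\rfloor$. Then $\ell\ge2$, and hence $\ell\ge\frac23\cdot\frac{R}{4\ln(e\nu)}\ge\frac{r}{24\ln(e\nu)}$. Thus $2/\ell^2\le\delta$. Lemma 2 gives $\Pr[h_i=\ell]\ge\frac12$, so Lemma 3 applies with $\kappa_0=\kappa_r$:

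$$\kappa^\star\le\kappa(K;D)\le\kappa_r+\delta(\kappa_r\kappa^\star-1).$$

The first claim follows from $\kappa_r\le\kappa^\star$. The second follows on dividing by $\kappa_r\kappa^\star$. ∎

The choice $\nu=d$ is always valid, and the rule does not need to know $\kappa^\star$. On meshes, where $\nu=r^{O(1)}$, radius $O(\sqrt{\kappa^\star/\epsilon}\,\log(\kappa^\star/\epsilon))$ gives a $(1+\epsilon)$-optimal scaling for every $d$. The second claim shows that a large value of $\kappa^\star$ is always witnessed by a single ball of radius $O(\sqrt{\kappa^\star}\log d)$.

## 5 A matching lower bound

We first construct two signings of one graph with different spectra. We then use them to build a random matrix in which the best scaling is hidden from every view. Appendix A proves the first step from Facts 2 and 3.

**Lemma 4.** *For every $\beta>0$ and integer $r\ge1$, there is a graph $H$ with no isolated vertices, girth at least $8r$, and*

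$$|H|\le2^{14}\max(1,1/\beta)\,e^{100r\beta},$$

*which has a signing whose normalized adjacency matrix $P_-$ satisfies $\|P_-\|\le1/\cosh\beta$.*

Let $P_+$ be the normalized adjacency matrix of $H$ with all signs positive. It has norm $1$, and we fix a unit vector $z$ with $P_+z=z$.

### 5.1 The hard distribution

Fix $\kappa>1$, $\zeta\in(0,\frac12)$, $\beta$ and $r$. Keep $\rho$, $\alpha$ and $u$ from Section 3, and set

$$\gamma=\min\{\rho,\ 1+(\kappa-1)\tanh^2\beta\},\qquad N=\Big\lceil\frac{64\kappa^4}{\zeta^2}\Big\rceil,\qquad\xi=\frac{(\kappa+3)\alpha}{\sqrt N}.$$

Then $1\le\gamma\le\rho\le\kappa$ and $2\kappa\xi\le\zeta\alpha$.

We use $N$ copies of $H$, called *layers*. Choose $j^\ast\in[N]$ uniformly. Independently, choose independent uniform diagonal sign matrices $S_1,\dots,S_N$. Define

$$P_j=\begin{cases}S_jP_+S_j,&j=j^\ast,\\S_jP_-S_j,&j\ne j^\ast,\end{cases}\qquad Y_j=(\kappa-1)(I-P_j^2),\qquad Y=\bigoplus_{j=1}^NY_j.$$

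By Lemma 4,

$$0\preceq Y\preceq(\kappa-1)I,\qquad Y_j\succeq(\gamma-1)I\ \text{ for }j\ne j^\ast,\qquad Y_{j^\ast}S_{j^\ast}z=0.\tag{4}$$

Let $p=\mathbf 1/\sqrt N\in\mathbb R^N$, and let $Q=pp^\top\otimes I$ be the projection that averages the layers. Our random matrix is

$$K=\mathrm{Lift}(X)+(\kappa+1)\xi I,\qquad X=\alpha\big(I+(I-Q)Y(I-Q)+(\kappa\gamma-1)Q\big).$$

Its coordinates are triples $(a,j,v)\in V(G)\times[N]\times V(H)$, and $G_K\to G$. We test it on the unit vectors

$$x=u\otimes p\otimes z,\qquad y=u\otimes e_{j^\ast}\otimes S_{j^\ast}z.$$

**Lemma 5.** *Every outcome satisfies $K\succ0$ and $\kappa^\star(K)\le\kappa$. For every positive diagonal $D$,*

$$\kappa(K;D)\ge\frac{\gamma\kappa}{1+\zeta}\cdot\frac{y^\top Dy}{x^\top Dx}.$$

*Proof.* Let $p'=(\mathbf 1-e_{j^\ast})/\sqrt{N-1}$. Define $Q'$ and $X'$ as above, with $p'$ in place of $p$. Since $\langle p,p'\rangle^2=1-1/N$, we have $\|Q-Q'\|=1/\sqrt N$. Thus

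$$\|X-X'\|\le\frac{\alpha\big(2(\kappa-1)+\kappa^2-1\big)}{\sqrt N}=(\kappa-1)\xi.$$

Lemma 1(2) now gives

$$\mathrm{Lift}(X')+2\xi I\preceq K\preceq\mathrm{Lift}(X')+2\kappa\xi I.\tag{5}$$

The projection $Q'$ vanishes on layer $j^\ast$, so $X'$ is a direct sum of two blocks.

- The block on layer $j^\ast$ is $\alpha(I+Y_{j^\ast})$, with spectrum in $[\alpha,\kappa\alpha]$.
- The other block equals $\kappa\gamma\alpha I$ on the range of $Q'$. By (4), its spectrum on the orthogonal complement lies in $[\gamma\alpha,\kappa\alpha]$. So its whole spectrum lies in $[\gamma\alpha,\kappa\gamma\alpha]$.

Let $D'$ be diagonal, equal to $\alpha$ on coordinates with $j=j^\ast$ and to $\gamma\alpha$ elsewhere. Lemma 1(3) gives $D'\preceq\mathrm{Lift}(X')\preceq\kappa D'$. With (5), we get $D'+2\xi I\preceq K\preceq\kappa(D'+2\xi I)$, which proves the first claim.

By Lemma 1(1), $x^\top Kx\ge\kappa\gamma\alpha$. By Lemma 1(1), (4) and (5), $y^\top Ky\le\alpha+2\kappa\xi\le(1+\zeta)\alpha$. The second claim follows from

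$$\kappa(K;D)\ge\frac{x^\top Kx}{x^\top Dx}\cdot\frac{y^\top Dy}{y^\top Ky}.\qquad∎$$

### 5.2 Hiding the exceptional layer

**Lemma 6.** *If each $D_{ii}$ is a fixed function of $i$ and its radius-$r$ view in $K$, then $\mathbb E[y^\top Dy]=\mathbb E[x^\top Dx]$.*

*Proof.* The entry of $K$ at $((a,j,v),(a',j',v'))$ is an affine function of $(Y_1)_{vv'},\dots,(Y_N)_{vv'}$ with coefficients that do not depend on $j^\ast$. It vanishes if $v$ and $v'$ are at distance more than $2$ in $H$. So the view of $(a,j,v)$ involves only coordinates whose last index lies in $\mathcal B_H(v,2r)$. This view is determined by the signs of $P_1,\dots,P_N$ on the edges inside $\mathcal B_H(v,2r+1)$.

That ball induces a tree, because the girth is at least $8r>4r+3$. Over the edges $ww'$ of a tree, the products $(S_k)_{ww}(S_k)_{w'w'}$ are independent uniform signs. Conditional on any value of $j^\ast$, the relevant signs in all layers are therefore independent and uniform.

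Hence each individual output $D_{(a,j,v)}$ is independent of $j^\ast$, and

$$\mathbb E[y^\top Dy]=\sum_{a,j,v}u_a^2z_v^2\,\mathbb E\big[\mathbf 1_{j=j^\ast}D_{(a,j,v)}\big]=\frac1N\sum_{a,j,v}u_a^2z_v^2\,\mathbb E\big[D_{(a,j,v)}\big]=\mathbb E[x^\top Dx].\qquad∎$$

### 5.3 Completing the argument

**Theorem 5.** *Let $\kappa>1$, $\epsilon\in(0,1)$, $r\ge1$ and $d\ge(20|G|\kappa/\epsilon)^{12}$. Let*

$$\gamma=\min\Big\{\rho(t,\kappa),\ 1+(\kappa-1)\tanh^2\frac{\ln d}{400r}\Big\}.$$

*For every randomized $r$-local rule, there is a matrix $K\in\mathcal K(G,\kappa,d)$ with*

$$\Pr\big[\kappa(K;D)\le(1-\epsilon)\gamma\kappa\big]\le\tfrac13.$$

*Proof.* Say that the rule *succeeds* if the event in the last display occurs. Set $\zeta=\epsilon/2$ and $\beta=\frac{\ln d}{400r}$.

If $(\kappa-1)\beta^2\le\zeta$, then $(1-\epsilon)\gamma<1$. In that case no rule succeeds on the matrix of Proposition 2, padded with an identity block. So assume $(\kappa-1)\beta^2>\zeta$. Lemma 4 then gives $|H|\le2^{14}\sqrt{\kappa/\zeta}\,d^{1/4}$.

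**The input.** Take $T=\lceil2\kappa^4/\zeta\rceil$ independent samples from Section 5.1. Their total dimension is

$$T\,|G|\,N\,|H|\le195\cdot2^{14}\,|G|\,\kappa^{8.5}\zeta^{-3.5}d^{1/4}<(10|G|\kappa/\zeta)^9d^{1/4}\le d.$$

Form their direct sum, and pad it to dimension $d$ with isolated coordinates having the same diagonal entry $1+(\kappa+1)\xi$. There is at least one padding coordinate. By Lemma 5, the result lies in $\mathcal K(G,\kappa,d)$. It suffices to show that, for each fixed seed, the rule succeeds on this random input with probability at most $\frac13$. Averaging over the seed then yields a single hard matrix.

**Bounding the outputs.** Fix the seed. The output at a fixed padding coordinate is then a constant, and we rescale the rule to make it $1$. On success, the scaled matrix has condition number at most $\kappa^2$, so its diagonal entries are within a factor $\kappa^2$ of each other. The input has constant diagonal, so all outputs then lie in $[\kappa^{-2},\kappa^2]$. We may therefore clip every output to this interval. The clipped rule is local and succeeds whenever the original does.

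**Amplifying.** Let $x_s,y_s$ be the test vectors of sample $s$, and let $Z_s=y_s^\top Dy_s-x_s^\top Dx_s$. These variables are independent and at most $\kappa^2$. By Lemma 6, they have mean zero.

By Lemma 5, success requires, for every $s$,

$$y_s^\top Dy_s\le(1-2\zeta)(1+\zeta)\,x_s^\top Dx_s\le(1-\zeta)\,x_s^\top Dx_s,$$

and hence $Z_s\le-\zeta\kappa^{-2}$. Markov's inequality for $\kappa^2-Z_s$ bounds the probability of each such event by $(1+\zeta\kappa^{-4})^{-1}$. The success probability is therefore at most

$$(1+\zeta\kappa^{-4})^{-T}\le(1+T\zeta\kappa^{-4})^{-1}\le\tfrac13.\qquad∎$$

*Proof of Theorem 2.* Let $\beta=\frac{\ln d}{400r}$. Proposition 1, Theorem 4 with $\nu=d$, and Theorem 5 give

$$(1-\epsilon)\min\{\rho,\ 1+(\kappa-1)\tanh^2\beta\}\le\mathrm{Ratio}_r\le\min\Big\{\rho,\ 1+\kappa\Big(\frac{34\ln(ed)}r\Big)^2\Big\}.$$

The main claim follows from $\rho=\Theta(\min(\bar\vartheta(G),\kappa))$ and $\tanh\beta=\Theta(\min(1,\beta))$.

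For part 1, note that $\rho-1=\frac{(\kappa-1)(t-1)}{t+\kappa}$. So the minimum on the left equals $\rho$ when $\tanh^2\beta\ge\frac{t-1}{t+\kappa}$, or equivalently $\sinh^2\beta\ge\frac{t-1}{\kappa+1}$. The hypothesis on $r$ implies this, because $\sinh\beta\ge\beta$.

For part 2, the right side shows that the stated radius suffices. Conversely, $t,\kappa\ge2$ gives $\rho\ge\frac54\ge1+4\epsilon>\frac{1+\epsilon}{1-\epsilon}$. So $\mathrm{Ratio}_r\le1+\epsilon$ forces $(\kappa-1)\tanh^2\beta<4\epsilon\le\frac14$. This gives $\beta=O(\sqrt{\epsilon/\kappa})$, as required. ∎

## 6 Local inner scalings

For $A\in\mathbb R^{n\times d}$, consider the bipartite graph joining row $i$ to column $j$ when $A_{ij}\ne0$. An *$r$-local inner rule* chooses each row weight $w_i\ge0$ from $n$, $d$, $i$ and the labeled submatrix on $\mathcal B(i,r)$. We write $W=\mathrm{diag}(w)$, and give singular matrices condition number $\infty$.

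### 6.1 Near-optimal row weights

**Theorem 6.** *For $\kappa\ge1$ and $\epsilon\in(0,1)$, there is a deterministic inner rule of radius $O(\epsilon^{-2}\sqrt\kappa\log(n+d))$ such that $\kappa(A^\top WA)\le(1+\epsilon)\kappa_i^\star(A)$ whenever $\kappa_i^\star(A)\le\kappa$.*

*Proof.* Let $\zeta=\epsilon/8$, $\ell=\lceil\sqrt\kappa/\zeta\rceil+1$ and $R=\lceil2\ell\ln(e(n+d))/\zeta\rceil$. In the partition of Lemma 2, each vertex has depth $\ell$ with probability at least $1-\zeta$.

For a cluster $C$, let $C_1$ be its rows of depth at least $1$, and let $C_2$ be its columns of depth at least $2$. Rows in $C_1$ are supported inside $C$, and every row that meets $C_2$ lies in $C_1$. By a fixed convention, choose nonnegative weights $W^C$ on $C_1$ that maximize $\lambda\le1$ subject to

$$A^\top W^CA\preceq I,\qquad(A^\top W^CA)[C_2]\succeq\lambda I.$$

Restricting a globally optimal weighting to $C_1$ shows that $\lambda\ge1/\kappa_i^\star$. Let $\widehat W=\sum_CW^C$, and output $W=\mathbb E[\widehat W]$. Since $R\ge2$, this rule is $3R$-local.

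The matrix $B=\widehat W^{1/2}A$ is block diagonal with respect to the clusters. So $\|B\|\le1$, which gives $A^\top WA\preceq I$. Also, $\|Bx\|\ge\|x\|/\sqrt{\kappa_i^\star}$ for every $x$ supported on columns of depth at least $2$.

Let $f=\max(h-1,0)$. Let $F_{\rm row}$ and $F_{\rm col}$ be diagonal, with entries $f/(\ell-1)\in[0,1]$ on the rows and columns respectively. On an edge $ij$ we have $f_i-f_j\in\{0,\pm1\}$, so $f_i-f_j=\sin\frac{\pi(f_i-f_j)}2$. Thus the matrix with entries $(f_i-f_j)B_{ij}$ is the imaginary part of a matrix obtained from $B$ by unitary diagonal scalings. It follows that

$$\|F_{\rm row}B-BF_{\rm col}\|\le\frac1{\ell-1}\le\frac{\zeta}{\sqrt{\kappa_i^\star}}.$$

For a unit vector $x$, we therefore have

$$\|Bx\|\ge\|F_{\rm row}Bx\|\ge\frac{\|F_{\rm col}x\|-\zeta}{\sqrt{\kappa_i^\star}}.$$

Moreover, $\mathbb E\|F_{\rm col}x\|\ge\mathbb E[x^\top F_{\rm col}x]\ge1-\zeta$. By Jensen's inequality,

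$$x^\top A^\top WAx=\mathbb E\|Bx\|^2\ge\frac{(1-2\zeta)^2}{\kappa_i^\star}\ge\frac1{(1+\epsilon)\kappa_i^\star}.\qquad∎$$

### 6.2 No dimension-free guarantee at bounded radius

The following instances belong to the semi-random model of [JLM+20], in which a well-conditioned subset of rows is hidden among others.

**Theorem 7.** *For all integers $r\ge1$ and $N\ge2$, and every deterministic $r$-local inner rule, there is a matrix $A$ with $n\le(16N)^{9r}$ rows such that $\kappa_i^\star(A)\le3$ and $\kappa(A^\top WA)\ge N/2$.*

*Proof.* Take a $16N$-regular bipartite graph $H$ of girth at least $8r$ from Fact 2. It has $d\le(16N)^{8r}$ vertices and $n=8Nd$ edges. By König's edge-coloring theorem, it splits into $N$ spanning $16$-regular subgraphs $H_1,\dots,H_N$.

Choose $j^\ast\in[N]$ uniformly. Sign $H_{j^\ast}$ using Fact 3, and give every other edge sign $+1$. Create a row $e_a-s_{ab}e_b$ for each edge $ab$. Obtain $A$ by multiplying all rows and columns by independent uniform signs.

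Put weight $1$ on the rows of $H_{j^\ast}$ and weight $0$ elsewhere. The resulting matrix $A^\top WA$ has spectrum in $[16-2\sqrt{15},16+2\sqrt{15}]\subset[8,24]$. So $\kappa_i^\star(A)\le3$.

Now consider the rule's weights. Every view is a tree whose nonzero entries are independent uniform signs, whatever the value of $j^\ast$. So each weight is independent of $j^\ast$. Writing $w(\cdot)$ for total weight, we get $\mathbb E[w(H_{j^\ast})]=\mathbb E[w(H)]/N$. Fix an outcome with $w(H_{j^\ast})\le w(H)/N$.

The vector of column signs is annihilated by every row outside $H_{j^\ast}$, and its inner product with every other row is at most $2$ in absolute value. Hence $\lambda_{\min}(A^\top WA)\le4w(H_{j^\ast})/d$. The trace gives $\lambda_{\max}(A^\top WA)\ge2w(H)/d$. So $A^\top WA$ is singular or has condition number at least $N/2$. ∎

For inner scaling, we have not determined the tradeoff between radius $\log n$ and radius $\sqrt{\kappa_i^\star}\log n$.

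## A Deferred proofs from Sections 4 and 5

*Proof of Lemma 2.* Choose $\sigma\in\{1,\dots,R\}$ uniformly, and independently choose a uniform ordering of the vertices. Assign each vertex to the first vertex within distance $\sigma$ of it. Vertices with the same assignment form a cluster.

Clearly $C(i)\subseteq\mathcal B(i,2R)$. The assignments in this ball depend only on $\sigma$, the subgraph induced on $\mathcal B(i,3R)$, and the relative order of that subgraph's vertices. This proves (1).

For (2), let $\mathcal B=\mathcal B(i,\ell)$. List the vertices within distance $R$ of $\mathcal B$ as $c_1,c_2,\dots$, in nondecreasing order of their distances $d_1,d_2,\dots$ from $\mathcal B$. There are at most $\nu$ of them.

Let $c_k$ be the first vertex in the random order with $d_k\le\sigma$. If $\sigma\ge d_k+2\ell$, then all of $\mathcal B$ is assigned to $c_k$. So $\mathcal B$ is split only if, for some $k$, we have $d_k\le\sigma<d_k+2\ell$ and $c_k$ precedes $c_1,\dots,c_{k-1}$. The total probability is at most

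$$\sum_{k\le\nu}\frac{2\ell}{R}\cdot\frac1k\le\frac{2\ell\ln(e\nu)}R.\qquad∎$$

*Proof of Lemma 4.* Suppose first that $\beta>\frac12$. Let $q=\lceil e^{2\beta}\rceil+1\le e^{5\beta}$. Fact 2 gives a $q$-regular bipartite graph of girth at least $8r$ on at most $e^{40r\beta}$ vertices. Fact 3 gives a signing with

$$\|P_-\|\le\frac{2\sqrt{q-1}}q=\frac1{\cosh(\frac12\ln(q-1))}\le\frac1{\cosh\beta}.$$

Now suppose that $\beta\le\frac12$, and let $L=\lfloor\frac1{2\beta}\rfloor\ge\frac1{4\beta}$. Apply Fact 2 with $q=16$ and $g=\lceil8r/L\rceil+2\le32r\beta+3$ to obtain a graph $H_0$. By Fact 3, it has a signing $s$ whose signed adjacency matrix has norm at most $8$.

Obtain $H$ by replacing each edge $vw$ with a path of $L$ edges. Give one edge of that path the sign $s_{vw}$ and the others the sign $+1$. Then $H$ is bipartite, its girth is at least $8r$, and

$$|H|\le8L\cdot16^g\le2^{14}\beta^{-1}e^{100r\beta}.$$

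For $f\in\mathbb R^{V(H)}$, let $\mathcal E=\sum_{ab\in E(H)}(f_a-s_{ab}f_b)^2$. Let $\mathcal E_{vw}$ be the part of this sum on the path replacing $vw$. Cauchy–Schwarz gives $(f_v-s_{vw}f_w)^2\le L\mathcal E_{vw}$. Combining this with the norm bound on $H_0$,

$$\sum_{vw\in E(H_0)}(f_v^2+f_w^2)=16\sum_{v\in V(H_0)}f_v^2\le2\sum_{vw\in E(H_0)}(f_v-s_{vw}f_w)^2\le2L\mathcal E.$$

Each vertex $a$ on the path replacing $vw$ satisfies $|f_a|\le\min(|f_v|,|f_w|)+\sqrt{L\mathcal E_{vw}}$. Hence $f_a^2\le f_v^2+f_w^2+2L\mathcal E_{vw}$. Summing over both ends of every edge of $H$,

$$\sum_a\deg(a)f_a^2\le2L\sum_{vw\in E(H_0)}\big(f_v^2+f_w^2+2L\mathcal E_{vw}\big)\le8L^2\mathcal E.$$

This says that $I-P_-\succeq\frac1{8L^2}I$. The spectrum of $P_-$ is symmetric because $H$ is bipartite. Therefore

$$\|P_-\|\le1-\frac1{8L^2}\le1-\frac{\beta^2}2\le e^{-\beta^2/2}\le\frac1{\cosh\beta}.\qquad∎$$
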